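\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sg}{\varsigma}

\title{Scales of the Bellman Equation and the Limits of Count-Based Bonuses in Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far risk-sensitive value iteration can be improved by redesigning its count-based bonus. Suppose that a bonus $B_h/n^{\alpha}$ is added on the scale $e^{\theta\beta Q}$, where $\theta=0$ corresponds to the ordinary Bellman equation and $\theta=1$ to the exponential one. We prove that, under the best multipliers $B_h$, the worst-case regret grows with the horizon like $\exp\{(\frac12+\frac{|\theta-\alpha|}{2\alpha})|\beta|H\}$. For large $K$, our lower and upper bounds match in all parameters up to factors of $\log K$. We then show that no nonincreasing function of the count does better than a power law. It follows that the known regret bound of RSVI2 is tight, and that its exponent can be halved by changing either the scale or the decay of its bonus. No count-based bonus added to the reward improves that exponent at all.
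\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with the entropic risk measure, a policy $\pi$ with total reward $R$ is judged by
\[
V^\pi=\frac1\beta\log\E_\pi[e^{\beta R}],\qquad \beta\neq0 .
\]
Fei, Yang, Chen and Wang \cite{fei21} proposed the algorithm RSVI2 for this problem. Over $K$ episodes of length $H$, with $S$ states and $A$ actions, it attains
\begin{equation}\label{eq:old}
\mathrm{Regret}(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{H^4S^2AK}
\end{equation}
up to a logarithmic factor. The algorithm rests on three choices. Its bonus is added to $e^{\beta Q}$, as the exponential Bellman equation suggests. The bonus decays along the horizon. It also decays like $n^{-1/2}$ in the visit count $n$. The known lower bounds have at most half the exponent of \eqref{eq:old}. They do not tell us whether the difference comes from the analysis, from one of the three choices, or from using a bonus that looks only at counts.

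In this paper, we answer this question by computing the cost of each choice. We add a bonus $B_h/n^\alpha$ on the scale $e^{\theta\beta Q}$, with $\theta\in[0,1]$ and $\alpha\in[\frac12,1]$. We show that the best worst-case regret over all multipliers is, informally,
\begin{equation}\label{eq:informal}
\exp\Big\{\Big(\frac12+\frac{|\theta-\alpha|}{2\alpha}\Big)|\beta|H\Big\}\sqrt{\mathrm{poly}(H)\cdot SAK}.
\end{equation}
Thus \emph{the scale of the Bellman equation has to match the decay of the bonus}. RSVI2 uses $(\theta,\alpha)=(1,\frac12)$, which gives the largest exponent in the family.

Our contributions are as follows.
\begin{enumerate}
\item We prove \eqref{eq:informal} as both a lower and an upper bound, including the polynomial factor. We also show that \eqref{eq:old} is tight for RSVI2.
\item We extend the lower bound to every nonincreasing function of the count. The best exponent on scale $\theta$ is $\max\{\frac12,1-\theta\}$, and only $\theta=1$ attains the best rate for all $\beta$ and $H$.
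\item We show that decay along the horizon is necessary when $\beta>0$. Without it, $|\theta-\alpha|$ in \eqref{eq:informal} becomes $\max\{\theta,\alpha\}$.
\end{enumerate}

\section{Related works}

The entropic criterion for Markov decision processes (MDPs) goes back to \cite{howard}. The algorithm RSVI of \cite{fei20} uses the same multiplier at every step, and its guarantee is exponential in $|\beta|H^2$. This was improved to \eqref{eq:old} in \cite{fei21}. The worst-case bounds of \cite{liang,hu} keep the factor $e^{|\beta|H}$, although \cite{hu} also gives sharper problem-dependent bounds. A lower bound with exponent $\frac12$ is stated in \cite{fei20}; see \cite{liang} for a discussion of errors in its proof. For best-policy identification, Essakine and Vernade \cite{essakine} prove matching sample complexity bounds that correspond to exponent $\frac12$. Their bonus uses empirical variances. The lower bounds in these works apply to all algorithms, so they cannot separate one bonus design from another.

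Our upper bound builds on the quasi-optimism of Lee and Oh \cite{lee}, who show that a bonus $c/n$ is minimax optimal up to logarithms in risk-neutral RL. Such bonuses appeared earlier for bandits \cite{simchilevi}, and \cite{zamir} removes the logarithms with a variance-dependent bonus. We take from \cite{lee} the idea of allowing some underestimation and controlling it by a quadratic potential. We also use the standard $(1+1/H)$ recursion of \cite{azar}.

The rare transition in our Lemma~\ref{lem:under} is the one used in \cite{fei20,liang,essakine}. Over-exploration by optimistic algorithms is studied in the gap-dependent setting by \cite{simchowitz,dann}. Our lower bounds do not assume optimism.

\paragraph{Notations.} We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Universal constants do not depend on $\beta$, $\theta$ or $\alpha$. We set
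\[
M=e^{|\beta|H},\qquad \ell=\min\{H,1/|\beta|\},
\]
so that $(1-1/M)/|\beta|\asymp\ell$.

\section{Problem background}

We use the model of \cite{fei21}. An MDP has $S$ states, actions $1,\dots,A$, a fixed initial state $s_1$, transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$, for $h=1,\dots,H$. The kernels and rewards are unknown. The values of a policy $\pi$ are determined by $V^\pi_{H+1}=0$ and the exponential Bellman equation
\[
e^{\beta Q^\pi_h(s,a)}=e^{\beta r_h(s,a)}\,[P_he^{\beta V^\pi_{h+1}}](s,a),\qquad V_h^\pi(s)=Q^\pi_h(s,\pi_h(s)).
\]
The optimal values satisfy the same equation with $V_h^*=\max_aQ_h^*$. If the agent uses $\pi^k$ in episode $k$, its regret is
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].
\]

\section{Algorithms}

\subsection{Value iteration on a general scale}

For a value $v\in[0,H]$, define its \emph{level} $Z(v)$ and the \emph{scale} $g$ by
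\[
Z(v)=\frac{e^{\beta v}}{\min\{1,e^{\beta H}\}}\in[1,M],\qquad g(v)=\int_0^vZ(t)^\theta\,dt .
\]
Then $1\le g'\le M$. For $\theta=0$ we have $g(v)=v$, and for $\theta>0$ the function $g$ is an affine image of $e^{\theta\beta v}$.

A \emph{schedule} $b$ consists of nonincreasing functions $b_h:\{1,2,\dots\}\to[0,\infty)$. It may depend arbitrarily on $\theta,\beta,H,S,A$ and $K$. Let $N_h(s,a)$ be the current visit count and $\widehat P_h$ the empirical kernel. Before each episode, the algorithm $\mathrm{VI}(\theta,b)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{align*}
\widehat Q_h(s,a)&=r_h(s,a)+\tfrac1\beta\log[\widehat P_he^{\beta V_{h+1}}](s,a),\\
g(Q_h(s,a))&=\min\big\{g(\widehat Q_h(s,a))+b_h(N_h(s,a)),\ g(H-h+1)\big\},\\
V_h(s)&=\max_aQ_h(s,a).
\end{align*}
Unvisited pairs receive the \emph{cap} $Q_h=H-h+1$. The algorithm acts greedily and breaks ties toward the smallest action. Some such convention is needed: with huge bonuses all actions tie, and an unrestricted tie-breaking rule could encode any algorithm.

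RSVI2 is the case $\theta=1$ with
\begin{equation}\label{eq:rsvi2}
b_h(n)=\frac{c\,|e^{\beta(H-h+1)}-1|}{|\beta|\min\{1,e^{\beta H}\}}\sqrt{\frac{S\log(HSAK/\delta)}{n}},
\end{equation}
where $c>0$ is a universal constant and $\delta\in(0,1]$. Up to constants, RSVI uses $b_1$ from \eqref{eq:rsvi2} at every step. The case $\theta=0$ adds the bonus to the reward.

\subsection{Why the scale must match the decay}

We first give an informal explanation. Consider a state--action pair whose value has level $z$. Its successor may be a mixture of levels $1$ and $M$, in which case $n$ samples determine its value only to within $\ell\sqrt{M/(zn)}$. On the other hand, the pair can have constant influence on $V_1$ even if it is reached with probability $1/z$. Its count is then of order $K/(SAz)$.

So both the noise and the available data depend on the count through the product $zn$. A bonus $B/n^\alpha$ raises the value by about
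\[
\frac{Bn^{-\alpha}}{z^\theta}=z^{\alpha-\theta}\cdot\frac{B}{(zn)^\alpha}.
\]
One multiplier suits all levels only if $\theta=\alpha$. Otherwise the effective multiplier varies by a factor $M^{|\theta-\alpha|}$, and the agent explores too little at one end of the range or too much at the other.

\section{Main results}

Let $\mathfrak R(\theta,b)$ be the supremum, over MDPs, of the expected regret of $\mathrm{VI}(\theta,b)$. Throughout, we assume
\begin{equation}\label{eq:regime}
0<|\beta|\le1,\qquad H\ge12,\qquad S,A\ge2,\qquad K\ge(HSAM)^{C_0},
\end{equation}
where $C_0$ is a sufficiently large universal constant. Note that $H/\ell=\max\{1,|\beta|H\}\le\log K$, so powers of $|\beta|H$ count as logarithmic factors. Define
\[
\Lambda_{\theta,\alpha}=\ell\sqrt M\,\big(\ell M^{|\theta-\alpha|}\big)^{1/(2\alpha)} .
\]

\begin{thm}\label{thm:power}
Let $\theta\in[0,1]$ and $\alpha\in[\frac12,1]$. With the infimum taken over all schedules $b_h(n)=B_hn^{-\alpha}$,
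\[
\Lambda_{\theta,\alpha}\sqrt{SAK}\ \lesssim\ \inf_b\mathfrak R(\theta,b)\ \lesssim\ \Lambda_{\theta,\alpha}\sqrt{SAK}\,\log^2K .
\]
\end{thm}

\begin{thm}\label{thm:any}
For every $\theta\in[0,1]$ and every schedule $b$,
\[
\mathfrak R(\theta,b)\gtrsim\min_{\alpha\in[1/2,1]}\Lambda_{\theta,\alpha}\cdot\frac{\sqrt{SAK}}{\log K}.
\]
\end{thm}

\begin{thm}\label{thm:flat}
Let $\beta>0$. If the infimum in Theorem~\ref{thm:power} is restricted to $B_1=\dots=B_H$, then both bounds hold with $|\theta-\alpha|$ replaced by $\max\{\theta,\alpha\}$ in $\Lambda_{\theta,\alpha}$.
\end{thm}

The proofs also give bounds for the two published algorithms.

\begin{cor}\label{cor}
The worst-case expected regret of RSVI2 is $\gtrsim\ell^2M\sqrt{S^2AK}$. For $\beta>0$, that of RSVI is $\gtrsim\ell^2M^{3/2}\sqrt{S^2AK}$.
\end{cor}

The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. The right side of \eqref{eq:old} is of order $\ell HM\sqrt{S^2AK}$. By Corollary~\ref{cor}, a better analysis of RSVI2 can gain only logarithmic factors. The following table shows what a different bonus can gain.

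\begin{center}
\begin{tabular}{llc}
\hline
Bonus added to & Form of the bonus & Best exponent of $e^{|\beta|H}$\\
\hline
$e^{\beta Q}$, for $\beta>0$ & $B/\sqrt n$, as in RSVI & $3/2$\\
$e^{\beta Q}$ & $B_h/\sqrt n$, as in RSVI2 & $1$\\
$Q$ & any schedule & $1$\\
$e^{\beta Q/2}$ & $B_h/\sqrt n$ & $1/2$\\
$e^{\beta Q}$ & $B_h/n$ & $1/2$\\
\hline
\end{tabular}
\end{center}

The last row is obtained by replacing the bonus that RSVI2 applies to $e^{\beta Q}$ with
\[
C\max\{1,e^{\beta(H-h+1)}\}\,(1-e^{-|\beta|H})\sqrt{\frac{K}{HSAM}}\cdot\frac1{N_h(s,a)} .
\]
This gives regret $\lesssim\ell\sqrt{MHSAK}\log K$, which improves \eqref{eq:old} by a factor $\sqrt{MHS}$. No algorithm has a smaller exponent, as we note after the proof of Lemma~\ref{lem:under}.

The polynomial factors single out the exponential Bellman equation. Since $1-\alpha+|\theta-\alpha|\ge1-\theta$, we have
\[
\Lambda_{\theta,\alpha}\ge\Lambda_{1,1}\cdot\min\{\ell,M\}^{(1-\theta)/2}.
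\]
By Theorem~\ref{thm:any}, every scale $\theta<1$ therefore loses a polynomial factor when $\ell\asymp M$ is large, whatever schedule it uses. Finally, in the nearly risk-neutral regime $|\beta|H\le1$, Theorem~\ref{thm:power} gives the rate $H^{1+1/(2\alpha)}\sqrt{SAK}$. There, no tuning of a bonus $B_h/\sqrt n$ improves on $H^2\sqrt{SAK}$.

Our upper bounds assume that $K$ is known. We do not treat the Q-learning algorithm of \cite{fei21}.

\appendix

\section{Proof of the lower bounds}\label{app:lower}

Fix $\theta$ and $b$, and let $\eta=\mathfrak R(\theta,b)/K$. By \eqref{eq:regime}, any fixed constant times a fixed power of $HSAM$ may be taken to be at most $K^{0.01}$. We use this without further comment. In particular, we may assume
\begin{equation}\label{eq:standing}
\eta\le K^{-0.45},
\end{equation}
since otherwise all the claimed lower bounds hold. Set
\[
L=\lceil\ell/4\rceil,\qquad \cW=\{2,\dots,L+1\},\qquad K_0=\lfloor K/8\rfloor,\qquad N_z=\lfloor K/(8Sz)\rfloor .
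\]
Then $L\asymp\ell$, $|\beta|L\le2$ and $H-L-2\ge H/2$.

The proofs rest on two lemmas, established in Section~\ref{app:auxlower}. The first says that the bonus cannot drop too much between two counts. The second says that it cannot drop too little.

\begin{lem}\label{lem:over}
Let $(I,z,\gamma)$ be either $(\cW,z,z^\theta)$ with $z\in[1,M]$, or, when $\beta>0$, the triple $(\{H-L+1,\dots,H\},M,1)$. For all integers $N,n$ with $N_z\le N\le K_0$ and $K^{3/4}\le n\le N/A$,
\[
\sum_{h\in I}[b_h(n)-b_h(N)]\lesssim\gamma\eta\,\frac{N}{An}.
\]
\end{lem}

\begin{lem}\label{lem:under}
There is a universal $c_0>0$ with the following property. Let $h\in\cW$ and $z\in[1,M]$, let $n\ge K^{3/4}$ be an integer, and put $\varepsilon=\ell\sqrt{M/(zn)}$. If $\eta\le c_0\varepsilon$, then
\[
b_h(n)-b_h(K_0)\gtrsim z^\theta\varepsilon .
\]
\end{lem}

Taking $n=K_0$ in Lemma~\ref{lem:under} shows that $\eta>0$.

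\paragraph{Theorems \ref{thm:power} and \ref{thm:flat}.}
Let $b_h(n)=B_hn^{-\alpha}$. Apply Lemma~\ref{lem:under} with $n=\lfloor c_0^2\ell^2M/(z\eta^2)\rfloor$, which is at least $K^{3/4}$ by \eqref{eq:standing}. This gives
\begin{equation}\label{eq:Blow}
B_h\gtrsim\eta\,z^{\theta-\alpha}(\ell^2M/\eta^2)^\alpha\qquad\text{for all }h\in\cW,\ z\in[1,M].
\end{equation}
Next apply Lemma~\ref{lem:over} to a triple $(I,z',\gamma)$, with $N=N_{z'}$ and $n=\lfloor N/A\rfloor$. Since $b_h(N)\le b_h(n)/\sqrt2$, we get
\begin{equation}\label{eq:Bup}
\sum_{h\in I}B_h\lesssim\gamma\eta\Big(\frac K{SAz'}\Big)^\alpha .
\end{equation}
For $I=\cW$, the two inequalities combine to
\[
\eta^{2\alpha}\gtrsim\ell\,(z/z')^{\theta-\alpha}\,(\ell^2MSA/K)^\alpha .
\]
Choosing $\{z,z'\}=\{1,M\}$ in the better order proves the lower bound of Theorem~\ref{thm:power}.

If $\beta>0$ and all $B_h$ are equal, we use the second triple in \eqref{eq:Bup} instead. The factor $(z/z')^{\theta-\alpha}$ is then replaced by $z^{\theta-\alpha}M^\alpha$, whose maximum over $z$ is $M^{\max\{\theta,\alpha\}}$. This proves the lower bound of Theorem~\ref{thm:flat}.

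\paragraph{Corollary \ref{cor}.}
For RSVI2, \eqref{eq:rsvi2} gives $B_h\gtrsim\ell M\sqrt S$ on $\cW$. Substitute this in \eqref{eq:Bup} with $\alpha=\frac12$ and the triple $(\cW,1,1)$. For RSVI the same bound on $B_h$ holds at every step, and we use the second triple.

\paragraph{Theorem \ref{thm:any}.}
Let $\Phi(n)=\sum_{h\in\cW}[b_h(n)-b_h(K_0)]$, a nonincreasing function, and fix $z\in[1,M]$. Start from $N=K_0$. As long as $N\ge N_z$, apply Lemma~\ref{lem:over} with $n=\lfloor N/A\rfloor$ and replace $N$ by $n$. There are $O(\log K)$ such steps, so $\Phi(N_z)\lesssim z^\theta\eta\log K$. One more application, to $N_z$ and $\min\{n,\lfloor N_z/A\rfloor\}$, yields
\begin{equation}\label{eq:Phi}
\Phi(n)\lesssim z^\theta\eta\Big(\log K+\frac K{SAzn}\Big)\qquad\text{for all }n\ge K^{3/4}.
\end{equation}

Write $\eta=\rho\,\ell\sqrt{MSA/K}$. We must show that $\rho\gtrsim(\ell M^{|\theta-\alpha|})^{1/(2\alpha)}/\log K$ for some $\alpha\in[\frac12,1]$. Let $\rho^2\le t\le\max\{\rho^2,M\}$ and $n=\lfloor c_0^2K/(SAt)\rfloor$. Then $n\ge K^{3/4}$, and Lemma~\ref{lem:under} applies at level $1$ with $\varepsilon\ge\eta\sqrt t/(c_0\rho)$. It gives $\Phi(n)\gtrsim\ell\eta\sqrt t/\rho$. Comparing with \eqref{eq:Phi},
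\[
\ell\sqrt t/\rho\lesssim z^\theta(\log K+t/z)\qquad\text{for all }z\in[1,M].
\]
There are three cases.
\begin{itemize}
\item If $\rho^2\ge M$, take $t=\rho^2$ and $z=M$. Then $\rho^2\gtrsim\ell M^{1-\theta}/\log K$, which gives the claim with $\alpha=1$.
\item If $\rho^2<M$ and $\theta\le\frac12$, take $t=z=M$. Then $\rho\gtrsim\ell M^{1/2-\theta}/\log K$, which is the claim with $\alpha=\frac12$.
\item If $\rho^2<M$ and $\theta>\frac12$, take $t=z=\max\{1,\rho^2\}$. Then $\max\{\rho,\rho^{2\theta}\}\gtrsim\ell/\log K$, which gives the claim with $\alpha=\theta$. \qed
\end{itemize}

\subsection{Auxiliary lemmas}\label{app:auxlower}

Bonuses from later steps enter the estimates at earlier steps, so we first control their effect. Call a state a \emph{lane from step $j$} if it is absorbing under all actions at all steps $h\ge j$. Write $V_h^k$ for the estimate in episode $k$.

\begin{lem}\label{lem:lane}
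Let $t=\lceil K^{0.57}\rceil$. Then $\sum_hb_h(t)\le1$. Moreover, at a lane from step $j$, for every $h\ge j$, the estimate $V_h^k$ is nonincreasing in $k$ and at least $V_h^*$. It is at most $V_h^*+1$ once the lane has been visited $K^{0.6}$ times at step $j$.
\end{lem}

\begin{proof}
Consider an MDP with one reachable state. At step $h$, action $A$ pays $1$ and the other actions pay $1-\Delta_h$, where $\Delta_h=\min\{1,b_h(t)/M\}$. By backward induction, action $A$ is always at the cap. Since $g'\le M$, action $1$ is also at the cap while its count is below $t$, and it wins the tie. The regret is therefore at least $t\sum_h\Delta_h$. By \eqref{eq:standing}, $\sum_h\Delta_h\le K^{-0.02}<1/M$, which proves the first claim.

At a lane we have $\widehat Q_h=r_h+V_{h+1}^k$. Monotonicity and the bound $V_h^k\ge V_h^*$ follow by backward induction.

Split the visits to the lane into blocks of length $At+1$. In each block, at each step $h$, some action is played with count at least $t$. Since $g'\ge1$, at that moment $V_h^k\le\max_ar_h+V^k_{h+1}+b_h(t)$. Use the first block for step $H$, the second for step $H-1$, and so on. By monotonicity, after $H(At+1)\le K^{0.6}$ visits we have $V_h^k\le V_h^*+\sum_{i\ge h}b_i(t)$ for all $h\ge j$.
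\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
\textbf{The instance.} Let $p=4N/K\le\frac12$ and $J=\min\{S-1,\lfloor1/p\rfloor\}$. Since $N\ge N_z$, we have $Jp\gtrsim1/z$. Step $1$ pays nothing. Under every action, it leads to each of $J$ lanes with probability $p$, and otherwise to an absorbing sink. The sink pays $0$ per step if $\beta>0$ and $1$ per step if $\beta<0$.

In each of the $J$ lanes, at step $h\in I$, action $A$ pays $1$ and the other actions pay $1-\Delta_h$. Outside $I$ the rewards do not depend on the action. For the first triple, the steps after $I$ pay a total $v\in[0,H-L-1]$ chosen so that $Z(v)\asymp z$. For the second, steps $2,\dots,H-L$ pay $1$, and we put $v=0$. In both cases $g'\le C_1\gamma$ on $[v,v+L+1]$ for a universal $C_1$. We choose
\[
\Delta_h=\min\Big\{1,\frac{b_h(n)-b_h(N)}{C_1\gamma}\Big\}.
\]

\textbf{The cost of a mistake.} Let $T_i$ be the total reward of a policy in lane $i$. Over the whole range of $T_i$ we have $Z(T_i)\asymp z$, whereas the total reward of the sink has level $\asymp1$. Hence
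\[
\frac{\partial V_1^\pi}{\partial T_i}\gtrsim\frac{pz}{Jpz+1}\gtrsim\frac1J .
\]
Let $U_{i,h}$ count the plays of actions other than $A$ in lane $i$ at step $h$. Each lane is entered with probability $p$, independently of the past. Therefore
\begin{equation}\label{eq:cost}
\eta K\gtrsim\frac1{Jp}\sum_{i\le J}\sum_{h\in I}\Delta_h\,\E[U_{i,h}].
\end{equation}

\textbf{The number of mistakes.} The number of visits to lane $i$ is binomial with integer mean $4N$, so it is at least $4N$ with probability at least $\frac12$. Suppose that this happens. By Lemma~\ref{lem:lane}, after the first $N$ visits all estimates $\widehat Q_h$ in this lane with $h\in I$ lie in $[v,v+L+1]$.

Consider the next $3N$ visits at a step $h\in I$. If action $A$ has count at least $N$ and another action has count at most $n$, then the latter has at least as large a $Q_h$, by the choice of $\Delta_h$. In that case $A$ is not played. So either $A$ is played at most $N$ times during these visits, or every other action is played more than $n$ times in total. Thus $U_{i,h}\ge\min\{2N,(A-1)n\}\ge An/2$.

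Now \eqref{eq:cost} gives $\sum_{h\in I}\Delta_h\lesssim\eta N/(An)\le K^{-0.2}$. In particular every $\Delta_h$ is less than $1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:under}]
\textbf{The instance.} The agent stays in one state and receives no reward up to and including step $h$. At step $h$, action $a$ leads to a lane $\top$ with probability $q_a$ and to a lane $\bot$ otherwise. These lanes pay $1$ and $0$, respectively, in each of the remaining $H'=H-h$ steps.

Let $x=z/(4M)$ and $\sigma=\sqrt{x/n}$. Then $nx\ge K^{0.6}$, $\sigma\le x$ and $\ell\sigma/x=2\varepsilon$. We begin with $q_a=q$ for all $a$, where $q=x$ if $\beta>0$ and $q=1-x$ if $\beta<0$. We consider only the first $K_0$ episodes. Draw the outcomes of each action at step $h$ in advance, and let $\hat q_a(j)$ be the frequency of $\top$ among the first $j$ outcomes of action $a$.

By Lemma~\ref{lem:lane}, the estimate at $\top$ is always $H'$, and the estimate $v\in[0,H']$ at $\bot$ is nonincreasing in time. An action with count $j\ge1$ has $\widehat Q_h=\phi_v(\hat q_a(j))$, where
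\[
\phi_v(y)=\tfrac1\beta\log\big(ye^{\beta H'}+(1-y)e^{\beta v}\big).
\]
Let $F_v=g\circ\phi_v$ and $\omega=e^{-|\beta|(H'-v)}$. Put $\bar y=y$ if $\beta>0$ and $\bar y=1-y$ if $\beta<0$. Differentiation gives
\[
\phi_v'(y)=\frac{1-\omega}{|\beta|(\bar y+(1-\bar y)\omega)},\qquad
F_v'(y)=\Big(\frac{Z(H')-Z(v)}\beta\Big)^\theta\phi_v'(y)^{1-\theta}.
\]
Both factors of $F_v'(y)$ are nonnegative and nonincreasing in $v$. If $v\le1$, then $\omega\asymp1/M$, $1-\omega\asymp|\beta|\ell$ and $(Z(H')-Z(v))/\beta\asymp\ell M$. So, with $\Gamma=z^\theta\ell/x$, there are universal constants $c_2\le C_2$ such that
\begin{equation}\label{eq:slope}
\phi_v'(y)\asymp\ell/x,\qquad c_2\Gamma\le F_v'(y)\le C_2\Gamma\qquad\text{if }v\le1\text{ and }|y-q|\le x/2 .
\end{equation}
Let $\tau=c_2\Gamma\sigma/4\asymp z^\theta\varepsilon$. It suffices to show that $b_h(n)-b_h(K_0)<\tau$ implies $\eta\gtrsim\varepsilon$. Assume the former inequality.

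\textbf{An invariant.} Define the score of an action with count $1\le j\le K_0$ as
\[
F_v(\hat q_a(j))-F_v(q)+b_h(j)-b_h(K_0).
\]
Call the action \emph{low} if its score is below $-\tau$. A low action has $\hat q_a(j)<q$. Since $F'_v$ can only grow with time, a low action stays low while it is not played.

A low action is also strictly below the cap, because
\[
F_v(q)+b_h(K_0)\le g(H')+1\le g(H'+1)
\]
by Lemma~\ref{lem:lane}. Hence, if a low action is played, then all actions are low at that moment. It follows that once one of the actions $1,2$ is low, at least one of them is low after every later episode up to $K_0$.

\textbf{One action is neglected.} Let $\kappa=c_2/(4C_2)$ and $n'=\lceil16n/\kappa^2\rceil$. Consider the event
\[
\hat q_1(n)\le q-\sigma/2\quad\text{and}\quad \hat q_a(j)\ge q-\kappa\sigma\ \text{ for }a=1,2\text{ and all }j\ge n'.
\]
The standard deviation of $\hat q_1(n)$ is at least $\sqrt3\sigma/2$. By the Berry--Esseen theorem, the first condition has probability at least $0.28-O((nx)^{-1/2})\ge\frac14$. By Doob's inequality for the reverse martingale $\hat q_a(j)$, the second condition fails for a given $a$ with probability at most $x/(n'\kappa^2\sigma^2)\le\frac1{16}$. So the event has probability at least $\frac18$.

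On this event, one of the actions $1,2$ is played fewer than $n'$ times. This is clear if action $1$ never reaches count $n$. If it does, then $\bot$ has by that time been visited at least $n(1-q)\ge nx$ times, so $v\le1$ from then on. By \eqref{eq:slope}, the score of action $1$ at count $n$ is below $-2\tau+\tau$, so it is low. By the invariant, one of the actions $1,2$ is low after episode $K_0$. Its count is below $n'$, since otherwise its score would be at least $-C_2\Gamma\kappa\sigma=-\tau$.

The smaller of the two counts is also at most $K_0/2$. Hence, for some fixed $a\in\{1,2\}$, the event $\mathcal E$ that $a$ is played at most $\min\{n',K_0/2\}$ times has probability at least $\frac1{16}$.

\textbf{Change of measure.} Raise $q_a$ to $q+c_3\sigma$, for a small universal $c_3$. The event $\mathcal E$ is determined by the first $n'$ outcomes of $a$ and the outcomes of the other actions. The Kullback--Leibler divergence between the two laws of these outcomes is at most
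\[
\frac{n'c_3^2\sigma^2}{q(1-q)}\lesssim c_3^2 .
\]
By Pinsker's inequality, $\mathcal E$ has probability at least $\frac1{32}$ in the new MDP. On $\mathcal E$, at least $K_0/2$ episodes each have regret $\phi_0(q+c_3\sigma)-\phi_0(q)\gtrsim\varepsilon$, by \eqref{eq:slope}. Thus $\eta\gtrsim\varepsilon$.
\end{proof}

When $n=K_0$, the last step applies to any algorithm, because one of two actions is always played at most $K_0/2$ times. With $z=1$, it gives the general lower bound of order $\ell\sqrt{MK}$.

\section{Proof of the upper bounds}\label{app:upper}

The notation introduced here is independent of Appendix~\ref{app:lower}. Let $\Upsilon=M^{|\theta-\alpha|}$ for Theorem~\ref{thm:power} and $\Upsilon=M^{\max\{\theta,\alpha\}}$ for Theorem~\ref{thm:flat}. We construct multipliers for which
\begin{equation}\label{eq:goal}
\mathfrak R(\theta,b)\lesssim\ell\,(H\Upsilon)^{1/(2\alpha)}\sqrt{MSAK}\,\log K .
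\end{equation}
Both upper bounds follow, since $H\le\ell\log K$.

Let $\sg$ be the sign of $\beta$, and put $m=1/M$, $u=1-m$ and $\iota=\log K$. For a large universal constant $C_3$, define
\[
\nu=u\iota\,(H\Upsilon)^{1/(2\alpha)}\sqrt{MSA/K},\qquad\chi=\nu/u^2,\qquad\lambda=C_3\,\iota^\alpha u^{2\alpha}\nu^{1-2\alpha}.
\]
By \eqref{eq:regime}, $\nu\le\nu/u=\chi u\le1/(100HS)$.

\paragraph{Normalization.}
At step $h$, represent a value $v$ by
\[
y=e^{\beta v}/\max\{1,e^{\beta(H-h+1)}\}\in[e^{-|\beta|(H-h+1)},1]\subseteq[m,1].
\]
Then $\sg y$ is increasing in $v$. Let $Y_h^*,Y_h^\pi,Y_h^k$ represent $V_h^*,V_h^\pi,V_h^k$.

For a given $(k,h,s,a)$, let $n$ be the count and let $P,\widehat P$ be the true and empirical transition laws. Put
\[
d=\frac{e^{\beta r_h(s,a)}}{\max\{1,e^\beta\}}\le1,\qquad \mu=d\,PY^*_{h+1},\qquad w=d\,\widehat PY^k_{h+1},\qquad \sigma^2=d\Var_P(Y_{h+1}^*).
\]
Thus $\mu$ represents $Q_h^*(s,a)$ and $w$ represents $\widehat Q_h(s,a)$. Let $G$ represent $Q_h(s,a)$.

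\paragraph{Choice of multipliers.}
Let $\zeta_h$ be the maximum of $Z$ on $[0,H-h+1]$, so that $Z(v)=\zeta_hy$. A change of variables gives
\[
g(Q_h)-g(\widehat Q_h)=\frac1{|\beta|}\Big|\int_w^GJ_h(y)\,y^{\alpha-1}dy\Big|,\qquad J_h(y)=\zeta_h^\theta y^{\theta-\alpha}.
\]
For Theorem~\ref{thm:power}, let $B_h=(\lambda/|\beta|)\max_yJ_h(y)$, with $y$ in the range for step $h$. On this range, $J_h$ varies by a factor at most $M^{|\theta-\alpha|}$. For Theorem~\ref{thm:flat}, take the maximum over $h$ as well. When $\beta>0$, $J_h$ lies between $\zeta_h^\theta$ and $\zeta_h^\alpha$, and hence in $[1,M^{\max\{\theta,\alpha\}}]$.

Write $\dist(y,y')=|y^\alpha-y'^\alpha|/\alpha$. In both cases, for $n\ge1$,
\begin{equation}\label{eq:sandwich}
\dist(w,G)\le\Upsilon\lambda n^{-\alpha},\qquad\text{and}\qquad\dist(w,G)\ge\lambda n^{-\alpha}\ \text{ unless $Q_h$ is at the cap}.
\end{equation}

\paragraph{A potential.}
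Let $\psi(y)=(1-y)(y-m^2)$ and $f(y)=y-\sg\chi\psi(y)$. On $[m,1]$, the ratio $\psi(y)/y$ decreases from $u^2$ to $0$, and $|\psi'|\le2u$. Hence $|f(y)-y|\le\nu y$, and $f$ is $2$-Lipschitz. Since $\psi$ is quadratic and $\psi(y)/y$ is decreasing,
\begin{equation}\label{eq:potential}
d\,P\psi(Y^*_{h+1})+\sigma^2=d\,\psi(PY^*_{h+1})\le\psi(\mu)\le u^2\mu .
\end{equation}

By Bernstein's inequality and a union bound over $(h,s,a,s',n)$, the following hold at the start of episode $k$, with probability at least $1-1/K$, for all visited pairs and all $s'$:
\begin{equation}\label{eq:conc}
d\,|(\widehat P-P)f(Y^*_{h+1})|\le C\sqrt{\frac{\iota\sigma^2}n}+\frac{C\iota u}n,\qquad
\widehat P(s')\le\Big(1+\frac1H\Big)P(s')+\frac{CH\iota}n .
\end{equation}
We work on this event. Lemma~\ref{lem:quasi} below shows that
\[
D_h:=\sg\,(Y_h^k-f(Y_h^*))\ge0 .
\]
We also have $D_h\le2u$ and $D_{H+1}=0$.

\paragraph{One step.}
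Fix $s$ and take $a=\pi^k_h(s)$, so that $G=Y_h^k(s)$. Define
\[
\Delta_h=\sg(Y_h^*-\mu)\ge0,\qquad\Psi_h=\psi(Y_h^*)-d\,P\psi(Y^*_{h+1})+2u\Delta_h .
\]
By \eqref{eq:potential} and $|\psi'|\le2u$, we have $\Psi_h\ge\sigma^2$. For $n\ge1$, expanding the definitions and applying \eqref{eq:conc} gives
\begin{align*}
D_h+\Delta_h&=|G-w|+d\widehat PD_{h+1}+\sg d(\widehat P-P)f(Y^*_{h+1})+\chi(\Psi_h-2u\Delta_h)\\
&\le|G-w|+(1+\tfrac1H)\,d\,PD_{h+1}+2\chi\Psi_h+O\Big(\frac{\iota}{\chi n}\Big).
\end{align*}
Here we used $C\sqrt{\iota\sigma^2/n}\le\chi\sigma^2+C^2\iota/(\chi n)$ and $HSu\le1/\chi$.

To bound $|G-w|$, let $\xi=\nu/H$ and
\[
\Xi=(\Upsilon\lambda)^{1/\alpha}\xi^{1-1/\alpha}\asymp\frac{(H\Upsilon)^{1/\alpha}}H\cdot\frac\iota\chi\ \ge\ \frac\iota\chi .
\]
By the mean value theorem, \eqref{eq:sandwich} and the weighted AM--GM inequality,
\[
|G-w|\le\Upsilon\lambda n^{-\alpha}\max\{w,G\}^{1-\alpha}\le\xi\max\{w,G\}+\Xi/n .
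\]
We have $\max\{w,G\}\le G+|G-w|$ and $G\le2Y_h^*+D_h$. So $|G-w|\le2\xi(2Y_h^*+D_h)+2\Xi/n$, and therefore
\begin{equation}\label{eq:recursion}
(1-2\xi)D_h+\Delta_h\le(1+\tfrac1H)\,d\,PD_{h+1}+2\chi\Psi_h+4\xi Y_h^*+O\Big(\frac{\Xi}{\max\{1,n\}}\Big).
\end{equation}
This also holds for $n=0$, because the left side is at most $3u\lesssim\Xi$.

\paragraph{Unrolling.}
Let $\E_k$ denote expectation over episode $k$ given the past. Let $\Pi_h\le1$ be the product of the factors $d$ at the steps before $h$. By telescoping,
\[
E:=|Y_1^*(s_1)-Y_1^{\pi^k}(s_1)|=\sum_h\E_k[\Pi_h\Delta_h],\qquad\sum_h\E_k[\Pi_h\Psi_h]=\psi(Y_1^*(s_1))+2uE .
\]
Let $y_0=\min\{Y_1^*(s_1),Y_1^{\pi^k}(s_1)\}\ge1/M$. As $h$ runs from $1$ to $H+1$, the quantity $\E_k[\Pi_hY_h^*]$ moves monotonically from $Y_1^*(s_1)$ to $Y_1^{\pi^k}(s_1)$. It is therefore at most $y_0+E$.

Multiply \eqref{eq:recursion} by $\Pi_h$ and by $\big(\frac{1+1/H}{1-2\xi}\big)^{h-1}\in[1,3]$. Take expectations and sum over $h$. The terms $D_h$ telescope, and we obtain
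\[
E\le18\nu(y_0+E)+12\chi uE+O(\Xi T_k),\qquad T_k=\sum_h\E_k\Big[\frac1{\max\{1,N_h(s_h,a_h)\}}\Big].
\]
Since $18\nu+12\chi u\le0.3$, it follows that
\[
|\beta|\,\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big]=\log(1+E/y_0)\lesssim\nu+M\Xi T_k .
\]
Summing the harmonic series for each $(h,s,a)$ gives $\sum_k\E[T_k]\lesssim HSA\iota$. The episodes in which \eqref{eq:conc} fails contribute at most $H$ to the expected regret. Hence
\[
\mathfrak R(\theta,b)\lesssim\frac1{|\beta|}\Big(\nu K+\frac{(H\Upsilon)^{1/\alpha}MSA\,u^2\iota^2}\nu\Big)+H .
\]
The two terms in parentheses are equal, and $u/|\beta|\asymp\ell$. This proves \eqref{eq:goal}. \qed

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:quasi}
If \eqref{eq:conc} holds, then $D_h\ge0$ for all $h$.
\end{lem}

\begin{proof}
We use backward induction from $D_{H+1}=0$. Fix $s$ and an optimal action $a$, so that $\mu=Y_h^*(s)$. Since $\sg Y_h^k(s)\ge\sg G$, it suffices to show $\sg G\ge\sg f(\mu)$. If $Q_h(s,a)$ is at the cap, then $\sg G\ge\sg\mu\ge\sg f(\mu)$.

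Otherwise $n\ge1$. Suppose for a contradiction that
\[
\sg w\le\sg G<\sg f(\mu)\le\sg\mu .
\]
All four numbers $w,G,f(\mu),\mu$ then lie in $[m,1]$. Let $\epsilon=|f(\mu)-w|$ and $\bar y=\max\{w,f(\mu)\}$. We have
\[
\bar y\ge\mu/2,\qquad\epsilon\le u\bar y,\qquad\dist(w,f(\mu))\le2\epsilon\,\bar y^{\alpha-1}.
\]
The induction hypothesis gives $\sg w\ge\sg d\widehat Pf(Y^*_{h+1})$, and \eqref{eq:potential} gives $\sg dPf(Y^*_{h+1})\ge\sg f(\mu)+\chi\sigma^2$. Together with \eqref{eq:conc}, these yield
\[
\epsilon\le\Big[C\sqrt{\iota\sigma^2/n}-\chi\sigma^2\Big]+C\iota u/n .
\]

Suppose first that the bracket is the larger of the two terms. It is then positive, so $C\sqrt{\iota/(n\sigma^2)}/\chi\ge1$. Multiplying $C\sqrt{\iota\sigma^2/n}$ by the power $2\alpha-1$ of this ratio, and using $\sigma^2\le u^2\mu$ from \eqref{eq:potential}, we get
\[
\epsilon\lesssim(\iota/n)^\alpha\sigma^{2-2\alpha}\chi^{1-2\alpha}\le(\iota/n)^\alpha\mu^{1-\alpha}u^{2\alpha}\nu^{1-2\alpha}.
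\]
In the other case $\epsilon\lesssim\iota u/n$. Since $\nu\le u$,
\[
\epsilon\,\bar y^{\alpha-1}\le\epsilon^\alpha u^{1-\alpha}\lesssim u(\iota/n)^\alpha\le(\iota/n)^\alpha u^{2\alpha}\nu^{1-2\alpha}.
\]

In both cases $\dist(w,f(\mu))\le\lambda n^{-\alpha}$, provided $C_3$ is large enough. But \eqref{eq:sandwich} and the assumed ordering give $\lambda n^{-\alpha}\le\dist(w,G)<\dist(w,f(\mu))$, a contradiction.
\end{proof}

\end{document}
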